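# Central limit theorems in total variation for Fourier density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the Fourier series density estimator with cut-off $m$, based on $n$ observations with density $p$, is Gaussian in total variation, so that one approximation serves all classes of functions. With $J=\int 1/p$, the distance is at most $Cm\sqrt{J/n}$ for an absolute constant $C$. For fixed $p$ with $J<\infty$ and $m\to\infty$, it is asymptotic to $\operatorname{erf}(\frac m4\sqrt{J/n})$. The density need not be smooth or bounded, and no noise is added to the estimator. Among almost everywhere positive densities, the distance vanishes for all $m=o(\sqrt n)$ only if $J<\infty$.

*Keywords and phrases:* Fourier series density estimator, smoothed empirical processes, total variation, Christoffel function, Brascamp–Lieb inequality.

## 1. Introduction

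Consider independent observations $X_1,\dots,X_n$ on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, with law $P$ and density $p$. Densities, integrals over $\mathbb T$ and the measure $|E|$ refer to Lebesgue measure normalized to have mass one. For $m\ge1$ write $D(x)=\sum_{|j|\le m}e^{ijx}$ and $S_mf=D*f$. The Fourier density estimator $\widehat p_n=n^{-1}\sum_iD(\cdot-X_i)$ defines the centered smoothed empirical process

$$\widehat{\mathbb G}^0_n(f)=\sqrt n\int f\,(\widehat p_n-\mathbb E\widehat p_n)=\mathbb G_n(S_mf),$$

where $\mathbb G_n$ is the ordinary empirical process.

Smoothed or otherwise modified empirical processes can converge to the $P$-Brownian bridge $\mathbb G_P$ over pregaussian classes that are not Donsker, see [6, 11, 16]. For the Fourier estimator, Radulović and Wegkamp [16, Theorems 3 and 5] work under hypotheses that imply

$$m=o(\sqrt n)\qquad\text{and}\qquad J:=\int\frac1p<\infty. \tag{1}$$

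Both requirements enter through one application of the Cauchy–Schwarz inequality [16, Lemma 9], and they look like by-products of the proof. Do they mark a change in the behavior of the estimator itself?

We show that they do, for a property that involves no class of functions. Let $\Delta=\Delta_{n,m}(p)\in[0,1]$ be the total variation distance between the laws of

$$\{\widehat{\mathbb G}^0_n(f),\ f\in L^1\}\qquad\text{and}\qquad\{\mathbb G_P(S_mf),\ f\in L^1\}. \tag{2}$$

Thus $1-\Delta$ is the largest probability with which the two processes can be made to coincide at every $f$. We prove that $\Delta\le Cm\sqrt{J/n}$ for all $n$, $m$ and $p$. For every fixed $p$ with $J<\infty$ and every sequence $m\to\infty$, we prove that

$$\Delta\sim\operatorname{erf}\Big(\frac m4\sqrt{\frac Jn}\Big),\qquad \operatorname{erf}(x)=\frac2{\sqrt\pi}\int_0^xe^{-u^2}du. \tag{3}$$

If $p>0$ almost everywhere and $J=\infty$, then $\Delta\to1$ along some sequence $m=o(\sqrt n)$.

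These are central limit theorems in dimension $d=2m$ for summands that lie on a curve. Expansions in total variation are available in fixed dimension [2], and the importance of the ratio $d^2/n$ goes back to Portnoy [14]. The closest results for density estimators are those of Carter [5] and Ouimet [13], who treat histograms with $d$ cells of comparable probability. The bound in [13] has order $d/\sqrt n$. It rests on the explicit multinomial probabilities and requires that uniform noise be added to the counts. Katsevich [9] proves general local limit theorems with an error term $c_3^2d^2/n$, where $c_3$ dominates the operator norm of the third cumulant. Here that norm has order $\sqrt m$ already for uniform $p$, which limits the bound to $m=o(n^{1/3})$. Even for convex sets, the general bounds of [4] and [17] reach only $m=o(n^{2/7})$ and, up to logarithms, $m=o(n^{2/5})$; see also [18] on that problem. In random matrix theory, [8] bounds the analogous distance for power sums of unitary eigenvalues, and [15] finds an error function profile for Wishart matrices. Both use exact formulas that have no counterpart here.

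Section 2 contains the bound that holds for all densities. Section 3 proves (3) and treats $J=\infty$. Section 4 returns to classes of functions. Each section closes with its proofs.

## 2. General result

Let $V$ be the space of real trigonometric polynomials of degree at most $m$, and put

$$N=2m+1,\qquad \beta=N^2J/n.$$

Let $\phi_0=1,\phi_1,\dots,\phi_{2m}$ be an orthonormal basis of $V$ in $L^2(P)$. The processes in (2) are the same linear function of their values at $\phi_1,\dots,\phi_{2m}$. Hence $\Delta$ is the distance between the law of $W=(\mathbb G_n\phi_j)_{j\ge1}$ and the standard normal law $\gamma$ on $\mathbb R^{2m}$. In particular, $\Delta$ is nondecreasing in $m$.

Let $K(x,y)=\sum_{j\ge0}\phi_j(x)\phi_j(y)$ and $K_0=K-1$. When used as functions of one variable, these kernels are evaluated on the diagonal. For $w\in\mathbb R^{2m}$ set

$$Y=\sum_{j\ge1}w_j\phi_j,\qquad H(w)=\frac1{6\sqrt n}P(Y^3-3K_0Y).$$

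Under $\gamma$, the polynomial $H$ lies in the third Wiener chaos. Its kernel is $T/(6\sqrt n)$, where $T=(P\phi_i\phi_j\phi_l)_{i,j,l\ge1}$. Writing $\|\cdot\|$ for the Hilbert–Schmidt norm, its variance is

$$\sigma_n^2=\frac{\|T\|^2}{6n}=\frac1{6n}\iint K_0(x,y)^3\,dP\,dP. \tag{4}$$

**Theorem 1.** *There is an absolute constant $C$ such that $\Delta\le C\sqrt\beta$ for all $n,m\ge1$ and all densities $p$. If $\beta\le1$, then moreover*

$$\Big|\Delta-\frac12\int|H|\,d\gamma\Big|\le C\big(\beta^{3/4}+\sqrt{\beta/N}\big). \tag{5}$$

The proof recovers the density of $W$ by Fourier inversion, which leads to an integral over $b\in V$. The difficulty is that $|Pe^{ib}|$ comes close to one far away from the constants. For uniform $p$ and $b=2\pi S_m1_{[0,\pi]}$, for example, it equals $1-O(1/m)$. We bound the integral near each such point by the Brascamp–Lieb inequality, as Ball [1] did for sections of the cube. We then count these points, in the manner of a Peierls argument, by the arcs on which $b$ moves away from $2\pi\mathbb Z$. A set of $r$ arcs allows $e^{Cr^2}$ possibilities and carries a factor of at most $e^{-cr^2/\beta}$.

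**Remark.** A kernel estimator whose kernel has nonzero Fourier coefficients exactly for $|j|\le m$, such as the Fejér estimator, is an invertible linear image of $\widehat p_n$. It therefore has the same $\Delta$.

### Proofs

The letters $C,c,c_0,c_1$ denote positive absolute constants, and $C_L,c_L$ depend only on a parameter $L\ge1$. We assume $J<\infty$ and note that $J\ge1$.

**Lemma 2.** *Let $q\ge0$ be integrable with $J_q=\int1/q<\infty$, and let $K_q$ be the reproducing kernel of $V$ in $L^2(q)$.*

*(a) We have $\int K_q\le NJ_q$ and $\|K_q\|_\infty\le N^2J_q$. For fixed $q$, $\|K_q\|_\infty=o(N^2)$.*

*(b) We have $\int K_q^2q\le4N^2J_q$ and $\int_{\{K_q>4LN\}}K_q^2q\le8N^2\int(1/q-L)_+$.*

*(c) For measurable $E$,*

$$\iint_{E\times\mathbb T}|K_q(x,y)|^3q(x)q(y)\le\Big(\int_EK_q^2q\Big)^{1/2}\Big(\int K_q^2q\Big)^{1/2}.$$

*For $q=p$, the same bound holds with $K_0$ on the left.*

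*Proof.* Recall that $K_q(x)=\max\{v(x)^2:v\in V,\ \int v^2q\le1\}$. Since $v=D*v$, the Cauchy–Schwarz inequality gives

$$K_q\le D^2*(1/q)\le Ns+N^2\int(1/q-s)_+\qquad(s\ge0).$$

This proves (a).

For $s>0$ let $q_s=\max(q,1/s)$. Then $K_{q_s}\le\min(K_q,Ns)$ and $\int K_qq=\int K_{q_s}q_s=N$. Therefore

$$\int_{\{K_q>2Ns\}}K_qq\le2\int(K_q-K_{q_s})q=2\int K_{q_s}(q_s-q)\le2N\,|\{1/q>s\}|.$$

Integrating over $s>s_0$ gives $\int(K_q-2Ns_0)_+K_qq\le4N^2\int(1/q-s_0)_+$. Take $s_0=0$ and $s_0=L$ to obtain (b).

For (c), use $|K_q(x,y)|\le\sqrt{K_q(x)K_q(y)}$. Then apply the Cauchy–Schwarz inequality for the measure $K_q(x,y)^2q(x)q(y)$, whose marginals are $K_qq$. The same argument applies to $K_0$, which is also a reproducing kernel. □

In particular, $\kappa:=\|K\|_\infty/n\le\beta$ and $PK^2\le4n\beta$.

We identify $t\in\mathbb R^N$ with $b=n^{-1/2}\sum_{j\ge0}t_j\phi_j$ and write $db=(2\pi)^{-N/2}dt$. A *ball* means a closed ball of radius one in $(V,\|\cdot\|_\infty)$, with any center. Let $V_\pi=\{b\in V:|Pb|\le\pi\}$ and $\langle u\rangle=\operatorname{dist}(u,2\pi\mathbb Z)$. For $\theta\in[1/4,4]$ put

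$$\Phi_\theta(u)=\max\{\theta u^2/2-u^4,\ u^2/20\}.$$

Since $1-\cos u\ge\max(u^2/2-u^4/24,\ u^2/5)$ on $[-\pi,\pi]$, we have $\theta(1-\cos u)\ge\Phi_\theta(\langle u\rangle)$ for all $u$.

**Lemma 3.** *For every ball $\mathcal B$ and measurable $\theta:\mathbb T\to[1/4,4]$,*

$$\int_{\mathcal B}\exp\{-nP\Phi_\theta(\langle b\rangle)\}\,db\le\exp\{-\tfrac12P(K\log\theta)+C\beta\}.$$

*Proof.* The geometric Brascamp–Lieb inequality [1] states that

$$\int\prod_i f_i(t\cdot e_i)^{\alpha_i}dt\le\prod_i\|f_i\|_1^{\alpha_i}$$

for $f_i\ge0$, whenever finitely many unit vectors $e_i$ and weights $\alpha_i>0$ satisfy $\sum\alpha_ie_i\otimes e_i=I$.

Let $e_x=(\phi_j(x))_{j\ge0}/\sqrt{K(x)}$ and $d\nu=K\,dP$, so that $\int e_x\otimes e_x\,d\nu=I$. With $\lambda=n/K(x)$ and $b_0$ the center of $\mathcal B$, set

$$f_x(s)=\exp\{-\lambda\Phi_{\theta(x)}(\langle s/\sqrt\lambda\rangle)\}\,1\{|s/\sqrt\lambda-b_0(x)|\le1\}.$$

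On $\mathcal B$ our integrand is $e^F$, where $F(t)=\int\log f_x(t\cdot e_x)\,d\nu$. Let $\mathbb E_F$ denote expectation for the density proportional to $e^F1_{\mathcal B}$. By Carathéodory's theorem, some finitely supported measure $\nu'$ gives the same integrals as $\nu$ to the bounded functions $e_x\otimes e_x$, $\log\|f_x\|_1$ and $\mathbb E_F\log f_x(t\cdot e_x)$. Define $F'$ using $\nu'$. Jensen's inequality gives $\mathbb E_Fe^{F'-F}\ge1$, whence

$$\int_{\mathcal B}e^Fdt\le\int_{\mathcal B}e^{F'}dt\le\exp\int\log\|f_x\|_1\,d\nu.$$

Finally, $e^{-\lambda\Phi_\theta(u)}\le e^{-\lambda\theta u^2/2}+\lambda u^4e^{-\lambda u^2/20}$. Integrating over one period gives $\|f_x\|_1\le\sqrt{2\pi/\theta(x)}\,(1+C/\lambda)$. The lemma follows from $\nu(\mathbb T)=N$ and $\int\lambda^{-1}d\nu\le4\beta$. □

Divide $\mathbb T$ into $B=20N$ arcs $I$ of angle $h=2\pi/B$, with left endpoints $x_I$. Call $I$ *active* for $b$ if the mean of $\langle b\rangle$ over $I$ exceeds $\eta=1/100$. Let $\mathcal I(b)$ be the set of active arcs.

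**Lemma 4.** *If $b\in V_\pi$ has no active arc, then $\|b\|_\infty\le1$. If $\mathcal I$ consists of $r$ arcs, $1\le r\le B/2$, then $\{b\in V_\pi:\mathcal I(b)=\mathcal I\}$ can be covered by $e^{Cr^2}$ balls.*

*Proof. Step 1.* Let $v\in V$, and suppose that each arc $I$ satisfies one of the following:

- (i) the mean of $\langle v\rangle$ over $I$ is at most $2\eta$;
- (ii) $\langle v(x_I)\rangle\le\eta$ and $h|v'(x_I)|\le\eta$.

We claim that $\|v-2\pi j\|_\infty\le1$ for an integer $j$.

Let $\Lambda=h\|v'\|_\infty$, and take an arc on which this maximum is attained. By Bernstein's inequality and $mh<1/2$, we have $h|v'|\ge\Lambda/2$ on that arc. In case (ii), $\Lambda\le2\eta$. In case (i), use that the integral of $\langle u\rangle$ over an interval of length $l$ is at least $\frac l4\min(l,1)$. The substitution $u=v(x)$ gives $2\eta\ge\frac18\min(\Lambda/2,1)$.

Thus $\Lambda\le1/2$ in both cases. Every arc contains a point where $\langle v\rangle\le2\eta$, so $\langle v\rangle\le1$ everywhere. The claim follows by continuity, and it implies the first assertion of the lemma.

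*Step 2.* Let $\mathcal I(b)=\mathcal I$, and now put $\Lambda=h\|b'\|_\infty$. We show that $\Lambda\le e^{Cr}$. Assume $\Lambda\ge100$ and let $\Lambda_1=10\sqrt\Lambda$. On an inactive arc, the function $\tilde b(s)=b(x_I+hs)$ satisfies $|\tilde b''|\le\Lambda$. Integration by parts gives

$$\Big|\int_0^1\frac{\tilde b'^2\cos\tilde b}{\tilde b'^2+\Lambda_1^2}\,ds\Big|=\Big|\int_0^1\frac{\tilde b'}{\tilde b'^2+\Lambda_1^2}\,d\sin\tilde b\Big|\le\frac1{\Lambda_1}+\frac\Lambda{\Lambda_1^2}\le2\eta.$$

Also $\int_0^1(1-\cos\tilde b)\,ds\le\eta$. Hence $\int_0^1\tilde b'^2/(\tilde b'^2+\Lambda_1^2)\,ds\le3\eta$, and $h|b'|\le\Lambda_1$ on at least half of the arc.

We now use the harmonic measure argument familiar from the Logvinenko–Sereda inequality. Let $g$ be the algebraic polynomial of degree at most $2m$ with $g(e^{ix})=he^{imx}b'(x)$. Any $2r$ consecutive arcs include $r$ inactive ones. So the subset of the unit circle where $|g|\le\Lambda_1$ has harmonic measure at least $c$ from every point of modulus $1-r/B$. By the maximum principle and the subharmonicity of $\log|g|$,

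$$\Lambda\le(1-r/B)^{-2m}\max_{|\zeta|=1-r/B}|g(\zeta)|\le e^r\Lambda\,(\Lambda_1/\Lambda)^c.$$

This gives $\Lambda\le e^{Cr}$.

*Step 3.* Classify the polynomials in question by the numbers $b(x_I)\bmod2\pi$ and $hb'(x_I)$, $I\in\mathcal I$, each to accuracy $\eta$. By Step 2 there are at most $e^{Cr^2}$ classes. Step 1 applies to the difference of two members of one class, and $|j|\le1$ because both lie in $V_\pi$. So three balls cover each class. □

The next lemma handles polynomials with many active arcs. Let $U_1,U_2,\dots$ be independent and uniform on $\mathbb T$. Put $\omega=N^{3/2}\beta^{-1/2}$ and

$$G=\Big\{x\in\mathbb T^N:\prod_{j<l}|e^{ix_j}-e^{ix_l}|\ge e^{-\omega}\Big\}.$$

**Lemma 5.** *We have $\mathbb P\{(U_1,\dots,U_N)\notin G\}\le C\beta/N$. For $a\in V$ with $\|a\|_\infty\le1/10$, let*

$$\psi(b)=\Big(\int e^a\Big)^{-N}\mathbb E\Big[1_G(U_1,\dots,U_N)\prod_{j\le N}e^{(a+ib)(U_j)}\Big].$$

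*Then $|\psi|\le1$, and $V_\pi$ is a countable union of sets $O$, each contained in a ball, with $\sum_O\sup_O|\psi|^2\le N^{CN}e^\omega$.*

*Proof.* The variables $\log|e^{iU_j}-e^{iU_l}|$, $j<l$, are centered, square integrable and pairwise independent. Chebyshev's inequality gives the first claim.

Map $x\in\mathbb T^N$ to the pair formed by $y=(\sum_l\cos jx_l,\sum_l\sin jx_l)_{1\le j\le m}$ and $\sum_lx_l\bmod2\pi$. This map is at most $N!$ to one. Indeed, Newton's identities recover from $y$ the elementary symmetric functions $s_1,\dots,s_m$ of the $e^{ix_l}$. The last coordinate gives $s_N$, and $s_{N-j}=s_N\overline{s_j}$.

By the Vandermonde formula, the Jacobian has modulus $2^{-m}(m!)^2\prod_{j<l}|e^{ix_j}-e^{ix_l}|$. It follows that $|\psi(b)|=|\widehat g(\alpha)|$, where $\alpha\in\mathbb R^{2m}$ lists the cosine and sine coefficients of $b$, and $g$ is a subprobability density on $[-N,N]^{2m}$ with $\|g\|_2^2\le\|g\|_\infty\le N^{CN}e^\omega$.

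Tile $\mathbb R^{2m}$ by cubes of side $1/N$. On an interval of that length,

$$\sup|f|^2\le2N\int(|f|^2+N^{-2}|f'|^2).$$

Apply this in each coordinate and use Plancherel's identity. The suprema of $|\widehat g|^2$ over the cubes then sum to at most $(8\pi N)^{2m}\|g\|_2^2$. The part of $V_\pi$ lying over one cube is covered by eight balls. □

From now on $w\in\mathbb R^{2m}$ and $t\in\mathbb R^N$ are independent standard normal vectors, and $\mathbb E_t$ denotes expectation over $t$. Define

$$a=Y/\sqrt n,\qquad z=a+ib,\qquad z_0=z-it_0/\sqrt n,$$

$$R(z)=nP(e^z-1-z-z^2/2),\qquad R_3=nP(z_0^3)/6.$$

Note that $\mathbb E_tR_3=H(w)$. Put $k=4N(1+\beta^{-1/8})$. Let $\mathcal W_L$ be the set of $w$ with $\|a\|_\infty\le1/10$ and

$$(nPa^3)^2+nPa^4+(P(Ka))^2+P(Ka^2)+k\int a^2\le L. \tag{6}$$

On $\mathcal W_L$ we have $|R(a)|\le C_L$.

**Lemma 6.** *If $\beta\le L$, then $\mathbb E\|b\|_\infty^4\le6\kappa\beta$, $\mathbb E|R_3|^2\le C\beta$, and*

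$$\mathbb E|R(z)-R_3|^2\le C_L\beta(\kappa+N^{-1}),\qquad\gamma(\mathcal W_L^c)\le C\kappa\beta+C(\beta+\beta^{7/8})/L.$$

*Proof.* Since $b^2$ has degree at most $2m$, we have $\|b\|_\infty^4\le2N\int b^4$. The mean of the right side is $6Nn^{-2}\int K^2\le6\kappa\beta$. The same bound holds for $a$.

The field $z_0$ is circular Gaussian with $\mathbb Ez_0(x)\overline{z_0(y)}=2K_0(x,y)/n$. So the terms $R_j=nP(z_0^j)/j!$ of $R(z_0)=\sum_{j\ge3}R_j$ are orthogonal. By Lemma 2,

$$\mathbb E|R_j|^2=\frac{n^2}{j!}\iint\Big(\frac{2K_0(x,y)}n\Big)^jdP\,dP\le\frac{2^j}{j!}\,\kappa^{j-3}\,4\beta.$$

With $s=t_0/\sqrt n$, which is independent of $z_0$,

$$R(z)-R(z_0)=(e^{is}-1)\{R(z_0)+nPz_0^2/2\}+n(e^{is}-1-is+s^2/2).$$

As $\mathbb E|nPz_0^2/2|^2=4m$, this difference has second moment at most $C_LN/n\le C_L\beta/N$.

Finally, $nPa^3=6H+3P(K_0a)$, and $\mathbb E(P(fa))^2\le Pf^2/n$ by Bessel's inequality. Hence each of the first four terms in (6) has mean at most $C\beta$. The fifth has mean at most $kNJ/n=4(\beta+\beta^{7/8})$. Apply Markov's inequality. □

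Define

$$\lambda_I=\frac n{B^2\int_I1/p},\qquad\delta=\int(8k-np)_+.$$

These quantities satisfy

$$\sum_I\lambda_I^{-1}=400\beta,\qquad\delta\le\frac{64k^2}n\int_{\{p<8k/n\}}\frac1p\le C(\beta+\beta^{3/4}). \tag{7}$$

**Lemma 7.** *There is $c_0\in(0,1)$ with the following property. Assume that*

*(A1) $\beta\le L$ and $\kappa\le c_0$;*

*(A2) $(N^2/n)\int_E1/p\le c_0$ whenever $|E|\le1/(2L)$.*

*Then there are a function $\ell\ge0$ and a probability measure $Q\ge\ell\gamma$, neither depending on $L$, such that $Q$ is within $\delta$ of the law of $W$ in total variation and, for $w\in\mathcal W_L$,*

$$\big|\ell(w)-\mathbb E_t[e^{R(z)};\|b\|_\infty\le1]\big|\le C_L\Big(\delta+\sqrt{\beta/N}+\sum_I\lambda_I^{-2}\Big), \tag{8}$$

$$\mathbb E_t\big[|e^{R(z)}|^2;\|b\|_\infty\le1\big]\le C_L. \tag{9}$$

*Proof. Inversion.* Let $\mu=\max(np,8k)$. Let $\Pi'$ consist of the points $U_1,\dots,U_\tau$, where $\tau$ is an independent Poisson variable with mean $k$. Let $\Pi''$ be an independent Poisson process with intensity $\mu-k$. Then $\Pi=\Pi'+\Pi''$ is Poisson with intensity $\mu$. We write $\Pi f$ for the sum of $f$ over its points.

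Let $Q$ be the law of $W'=(n^{-1/2}\Pi\phi_j)_{j\ge1}$ given $\Pi1=n$. Under this condition the points are i.i.d. with density $\mu/(n+\delta)\ge np/(n+\delta)$. So $Q$ is within $\delta$ of the law of $W$.

Let $A$ be the event that $\tau\ge2N$ and that both $(U_1,\dots,U_N)$ and $(U_{N+1},\dots,U_{2N})$ lie in $G$. Then

$$\mathbb P(A^c)\le e^{-k/8}+C\beta/N\le C\beta/N.$$

Fix $w\in\mathcal W_L$, put $\rho_0=\min(k,np/8)$, and define

$$\Psi(b)=\mathbb E[1_Ae^{\Pi z}]\,e^{-nP(z+z^2/2)-|t|^2/2},\qquad M(b)=\exp\Big\{-\int e^a(1-\cos b)(np-\rho_0)\Big\},$$

where the expectation is over the point process. Conditioning on $\tau$ gives $|\mathbb E1_Ae^{\Pi'z}|\le|\psi(b)|^2\,\mathbb Ee^{\Pi'a}$. Since $\mu-k\ge np-\rho_0$, we also have $|\mathbb Ee^{\Pi''z}|\le M(b)\,\mathbb Ee^{\Pi''a}$. Moreover,

$$nP(z+z^2/2)+\frac{|t|^2}2=\frac{|w|^2}2+i\sqrt n\,t_0+i\sum_{j\ge1}w_jt_j, \tag{10}$$

and $e^{-|w|^2/2}\,\mathbb Ee^{\Pi a}\le e^{R(a)+\delta}\le C_L$. Thus

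$$|\Psi|\le C_L|\psi|^2M. \tag{11}$$

By Lemma 5, $\Psi$ is integrable on $V_\pi=\{|t_0|\le\pi\sqrt n\}$. Integration over $t_0$ selects the event $\Pi1=n$. Taking $w=0$ shows that the measure $\mathbb P(A,\ \Pi1=n,\ W'\in\cdot)$ has an integrable Fourier transform, and hence a continuous density $g$. Define $\ell$ by $\ell\,d\gamma=\sqrt{2\pi n}\,g(w)\,dw$. Then $Q\ge\ell\gamma$, because $\mathbb P(\Pi1=n)\le e^{-n}n^n/n!\le(2\pi n)^{-1/2}$. Fourier inversion of $y\mapsto e^{w\cdot y}g(y)$ at $y=w$, together with (10), gives

$$\ell(w)=\int_{V_\pi}\Psi(b)\,db.$$

*The integral over one ball.* For a set $\mathcal I$ of arcs, write $\lambda(\mathcal I)=\sum_{I\in\mathcal I}\lambda_I$. Let $\rho=\min(np/8,B\lambda_I)$ on each $I\in\mathcal I$, and $\rho=0$ elsewhere. For $I\in\mathcal I$ we have $\int_I\rho\le\lambda_I$ and $\int_I1/\rho\le9/(B^2\lambda_I)$. If such an arc is active, the Cauchy–Schwarz inequality gives

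$$\int_Ie^a(1-\cos b)\rho\ge\frac{e^{-1/10}}5\,\frac{(\int_I\langle b\rangle)^2}{\int_I1/\rho}\ge3c_1\lambda_I$$

for an absolute constant $c_1$. So if $\mathcal I(b)=\mathcal I$, then

$$M(b)\le e^{-3c_1\lambda(\mathcal I)}\exp\{-nP[\theta(1-\cos b)]\},\qquad\theta=e^a\Big(1-\frac{\rho_0+\rho}{np}\Big)\in[1/4,4].$$

Furthermore,

$$-\tfrac12P(K\log\theta)\le|P(Ka)|+\frac1n\int K(\rho_0+\rho)\le C_L+\frac{kNJ}n+\kappa\lambda(\mathcal I).$$

Take $c_0\le c_1$. Lemma 3, applied first with $\rho=0$ and then with the above $\rho$, shows that every ball satisfies

$$\int_{\mathcal B}M\,db\le C_L,\qquad\int_{\mathcal B\cap\{\mathcal I(b)=\mathcal I\}}M\,db\le C_Le^{-2c_1\lambda(\mathcal I)}. \tag{12}$$

*The region $\|b\|_\infty>1$.* By Lemma 4, the number $r$ of active arcs is positive here. We use $r^2\le\lambda(\mathcal I)\sum_{I\in\mathcal I}\lambda_I^{-1}$.

If $r\le B/(2L)$, then (A2) gives $r^2\le400c_0\lambda(\mathcal I)$. For small $c_0$, the cover in Lemma 4 has at most $e^{c_1\lambda(\mathcal I)}$ balls. By (11), (12) and (7), all such $\mathcal I$ together contribute at most

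$$C_L\Big\{\prod_I(1+e^{-c_1\lambda_I})-1\Big\}\le C_L\sum_I\lambda_I^{-2}$$

to $\int|\Psi|\,db$.

If $r>B/(2L)$, then (7) gives $\lambda(\mathcal I)\ge x/(4L^2)$, where $x=N^2/\beta$. By (11), (12) and Lemma 5, these $\mathcal I$ contribute at most $C_L2^BN^{CN}e^{\omega-c_Lx}$. Since $N\le\sqrt{Lx}$, both $N\log N$ and $\omega=\sqrt{Nx}$ are at most $C_Lx^{3/4}$. The contribution is therefore at most $C_Lx^{-1/2}\le C_L\sqrt{\beta/N}$.

*The region $\|b\|_\infty\le1$.* By the Cauchy–Schwarz inequality and (6),

$$\frac{\mathbb E[1_{A^c}e^{\Pi'a}]}{\mathbb Ee^{\Pi'a}}\le\mathbb P(A^c)^{1/2}\exp\Big\{\frac k2\int(e^a-1)^2\Big\}\le C_L\sqrt{\beta/N}.$$

So deleting $1_A$ changes $\Psi$ by at most $C_L\sqrt{\beta/N}\,M$. After this deletion, $\Psi$ becomes

$$e^{R(z)-|t|^2/2}\exp\int(e^z-1)(\mu-np).$$

The second factor is within $C_L\delta$ of one. The first satisfies

$$|e^{R(z)-|t|^2/2}|=\exp\{R(a)-nP[e^a(1-\cos b)]\}\le C_LM. \tag{13}$$

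The first bound in (12) now completes the proof of (8).

By (13), the left side of (9) equals

$$e^{2R(a)}\int_{\|b\|_\infty\le1}\exp\{-nP[2e^a(1-\cos b)-b^2/2]\}\,db.$$

For $|b|\le1$, the expression in square brackets is at least $\Phi_\theta(b)$ with $\theta=2e^a-1$. Since $-\frac12\log\theta\le-a+Ca^2$, Lemma 3 and (6) give (9). □

*Proof of Theorem 1.* Since $\int|H|\,d\gamma\le C\sqrt\beta$, it suffices to prove (5) for $\beta\le c_0$. Then (A1) and (A2) hold with $L=1$. Write $\varepsilon=\beta^{3/4}+\sqrt{\beta/N}$, $R=R(z)$ and $\Omega=\{w\in\mathcal W_1,\ \|b\|_\infty\le1\}$.

Lemma 6 gives $\mathbb E|R|^2\le C\beta$, $\mathbb E|R-R_3|^2\le C\varepsilon^2$ and $\mathbb P(\Omega^c)\le C\beta^{7/8}$. In particular, $\mathbb E[|1+R|;\Omega^c]\le C\varepsilon$. The moments of Gaussian polynomials of degree three are equivalent, so

$$\mathbb P(|R|>1)\le16\,\mathbb E|R_3|^4+4\,\mathbb E|R-R_3|^2\le C\varepsilon^2.$$

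Now $|e^R-1-R|\le C|R|^2+|e^R|1\{|R|>1\}$, and (9) yields $\mathbb E[|e^R-1-R|;\Omega]\le C\varepsilon$. Combining these bounds with (7), (8) and $\mathbb E_tR_3=H$, we obtain

$$\int|\ell1_{\mathcal W_1}-1-H|\,d\gamma\le C\varepsilon.$$

As $\int H\,d\gamma=0$, the positive measure $Q-\ell1_{\mathcal W_1}\gamma$ has mass at most $C\varepsilon$. Hence the law of $W$ differs from $(1+H)\gamma$ by at most $C\varepsilon$ in variation norm. This proves (5). □

## 3. Exact asymptotics

In this section the density $p$ is fixed, $n\to\infty$ and $m=m_n$.

**Theorem 8.** *If $J<\infty$ and $m\to\infty$, then*

$$\frac{\Delta_{n,m}(p)}{\operatorname{erf}\big(\frac m4\sqrt{J/n}\big)}\longrightarrow1.$$

*In particular, $\Delta\to0$ if and only if $m=o(\sqrt n)$, and $\Delta\to1$ if and only if $m/\sqrt n\to\infty$.*

**Theorem 9.** *If $p>0$ almost everywhere and $J=\infty$, then $\Delta_{n,m}(p)\to1$ for some sequence $m=o(\sqrt n)$.*

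**Remark.** The density enters the limit only through $J$, however irregular it may be. For $p(x)$ proportional to $|x|^\alpha$ on $[-\pi,\pi]$, $\alpha>-1$, the distance vanishes for all $m=o(\sqrt n)$ exactly when $\alpha<1$. Theorem 9 does not cover densities that vanish on a set of positive measure.

### Proofs

The next lemma is an integrated relative of the asymptotics $K_q(x)\sim N/q(x)$ of Máté, Nevai and Totik [10]. We prove it directly.

**Lemma 10.** *If $q$ and $1/q$ are integrable and $p\le q$, then, as $m\to\infty$,*

$$\frac1{m^2}\iint K_q(x,y)^3\,dP\,dP\to3\int\frac{p^2}{q^3}.$$

*Proof.* The kernel $\widetilde K(x,y)=\sqrt{q(x)q(y)}K_q(x,y)$ represents the orthogonal projection of $L^2(\mathbb T)$ onto the complex span of $\sqrt qV$. If $d_j$ is the distance from $e^{ijx}$ to that span, then

$$\iint\{\widetilde K(x,y)-D(x-y)\}^2=2\sum_{|j|\le m}d_j^2=o(N). \tag{14}$$

To justify the last step, choose a trigonometric polynomial $v$ with $\|1-v\sqrt q\|_2<\varepsilon$. This is possible because such polynomials are dense in $L^2(q)$. Then $d_j<\varepsilon$ for $|j|\le m-\deg v$.

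Put $s=p/q^{3/2}\in L^2$, so that the double integral in the lemma is $\iint\widetilde K^3s(x)s(y)$. Given $L$, choose a set $F$ with $|F|\le L^{-2}$ outside which $q$ and $1/q$ are bounded. By (14), $\int_FK_qq\le2N|F|+o(N)$. For $E=F\cup\{K_q>4LN\}$, Lemma 2 therefore gives

$$|E|\le L^{-2}+\frac{J_q}{4L},\qquad\frac1{N^2}\int_EK_q^2q\le8\int(1/q-L)_++\frac8L+o(1).$$

By Lemma 2(c), replacing $s$ by $s1_{E^c}$ in $N^{-2}\iint\widetilde K^3s(x)s(y)$ causes an error that vanishes as $m\to\infty$ and then $L\to\infty$. The same is true with $D(x-y)$ in place of $\widetilde K$, by Young's inequality and $\|D^3\|_1\le N^2$.

For fixed $L$, the function $s$ is bounded on $E^c$, and both kernels are $O(N)$ on $E^c\times E^c$. By (14), the two truncated integrals differ by $o(N^2)$. It remains to evaluate $m^{-2}\int s\,(D^3*s)$. The Fourier coefficients of $D^3/m^2$ are bounded by $9$, and each tends to $3$, as one sees by counting triples in $\{-m,\dots,m\}^3$ with a given sum. Parseval's identity gives the limit $3\int s^2$. □

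If $J<\infty$, then (4), Lemma 10 and the identity $\iint K_0^3\,dP\,dP=\iint K^3\,dP\,dP-3N+2$ give

$$\|T\|^2\sim3m^2J,\qquad\sigma_n^2\sim\frac{m^2J}{2n}. \tag{15}$$

We use the theorems of Nualart–Peccati and Peccati–Tudor [12, Theorems 5.2.7 and 6.2.3]. They state that a sequence of random vectors whose coordinates lie in Wiener chaoses of fixed orders is asymptotically normal, provided the covariance matrices converge and all nontrivial contractions of each kernel with itself tend to zero. For a symmetric kernel $\Gamma$ of order three, both contractions have norm at most $\|\Gamma\|\,\|\Gamma\|_*$, where $\|\Gamma\|_*=\sup_{|u|=1}\|\Gamma(u,\cdot,\cdot)\|$.

Let $T_E=(P1_E\phi_i\phi_j\phi_l)_{i,j,l\ge1}$. For a unit vector $u$ and $v=\sum u_j\phi_j$,

$$\|T_E(u,\cdot,\cdot)\|^2=\iint_{E\times E}K_0(x,y)^2v(x)v(y)\,dP\,dP\le P(K_0v^2)\le\|K\|_\infty.$$

Thus, if $J<\infty$, Lemma 2(a) gives

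$$\sup_E\|T_E\|_*=o(N). \tag{16}$$

*Proof of Theorem 8.* By passing to subsequences, we may assume that $\sigma_n\to\sigma\in[0,\infty]$. In view of (15), we must show that $\Delta\sim\operatorname{erf}(\sigma_n/\sqrt8)$.

Suppose $\sigma=0$. By (15) and (16), $H/\sigma_n$ is asymptotically standard normal, so $\int|H|\,d\gamma\sim\sigma_n\sqrt{2/\pi}$. The error in (5) is $o(\sigma_n)$. Hence $\Delta\sim\sigma_n/\sqrt{2\pi}$, as required.

Suppose $0<\sigma<\infty$. Then $\beta$ is bounded away from zero and infinity, and $\kappa\to0$. Since $1/p$ is integrable, (A1) and (A2) eventually hold for every sufficiently large fixed $L$. For the same reason $\delta\to0$ and $\max_I\lambda_I^{-1}\to0$. By (7), the right side of (8) tends to zero.

We evaluate the remaining integral by showing that its cubic term is asymptotically Gaussian, a device also used in [3]. Sorting $R_3$ by its Hermite degree in $t$ gives

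$$R_3=H+Z,\qquad Z=iH_1-H_2-iH_3.$$

Here $H_j$ is real, has Hermite degree $j$ in $t$ and $3-j$ in $w$, and has variance $\binom3j\sigma_n^2$. Its kernel is a sum of $\binom3j$ copies of $T/(6\sqrt n)$, placed in different blocks of coordinates. Let $H_j'$ and $Z'$ be defined with the same $w$ and an independent copy of $t$.

The six variables $H_j,H_j'$ are uncorrelated, and (16) applies to their kernels. So $(Z,Z')$ converges in law to two independent copies of a complex Gaussian variable $Z_\infty$, with

$$\mathbb Ee^{Z_\infty}=\exp\{(-3+3-1)\sigma^2/2\}=e^{-\sigma^2/2}.$$

For bounded continuous $F$, it follows that $\mathbb E_tF(Z)\to\mathbb EF(Z_\infty)$ in $L^2(\gamma)$, because $\mathbb E|\mathbb E_tF(Z)|^2=\mathbb EF(Z)\overline{F(Z')}$.

Take the bounded Lipschitz function $F(\zeta)=e^\zeta\min(1,\Lambda/|e^\zeta|)$, where $\Lambda>0$. By Lemma 6,

$$\mathbb E\big|F(R(z)-H)1\{\|b\|_\infty\le1\}-F(Z)\big|\to0.$$

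By (9), for $w\in\mathcal W_L$,

$$\mathbb E_t\big[|e^{R(z)-H}-F(R(z)-H)|;\|b\|_\infty\le1\big]\le C_Le^{-2H}/\Lambda.$$

Let $n$, $\Lambda$ and $L$ tend to infinity in this order. Using (8), the tightness of $H$ and the bound on $\gamma(\mathcal W_L^c)$, we obtain

$$\ell-e^{H-\sigma^2/2}\to0\quad\text{in }\gamma\text{-probability}. \tag{17}$$

By (16), $H$ converges in law to $H_\infty\sim N(0,\sigma^2)$. So $\ell$ converges in law to a variable with mean one, while $\int\ell\,d\gamma\le1$. Therefore $\int\ell\,d\gamma\to1$, the functions $\ell$ are uniformly integrable, and the law of $W$ differs from $\ell\gamma$ by $o(1)$ in variation norm. Consequently,

$$\Delta\to\mathbb E\big(1-e^{H_\infty-\sigma^2/2}\big)_+=\operatorname{erf}(\sigma/\sqrt8).$$

The case $\sigma=\infty$ follows from this one, since $\Delta$ is nondecreasing in $m$. □

*Proof of Theorem 9.* Fix $s,\varepsilon>0$, and let $m=\lceil s\sqrt n\rceil$ and $q=p+\varepsilon$. Evaluate an orthonormal basis of $V$ in $L^2(q)$ at $X_i$, and subtract the mean to obtain a vector $\xi_i$. Then $|\xi_i|^2\le4N/\varepsilon$ and $\Sigma=\operatorname{Cov}(\xi_1)\le I$. Before centering, the second moment matrix is at most $I$ and the mean has norm at most one. So centering changes the third moment tensor by $O(\sqrt N)$ in norm. For $\Gamma=n^{-1/2}\mathbb E\xi_1^{\otimes3}$, Lemma 10 gives

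$$\|\Gamma\|^2\to v_\varepsilon:=3s^2\int\frac{p^2}{(p+\varepsilon)^3}.$$

Also $|\Gamma(u_1,u_2,u_3)|=O(\sqrt{N/n})$, uniformly over unit vectors.

Consider the statistic $\Theta(y)=\Gamma\cdot(y^{\otimes3}-3\Sigma\otimes y)$. For $y\sim N(0,\Sigma)$, it has mean zero and variance at most $6\|\Gamma\|^2$. For $y=n^{-1/2}\sum\xi_i$, it equals

$$n^{-3/2}\,\Gamma\cdot\Big\{\sum_{i,j,l\text{ distinct}}\xi_i\otimes\xi_j\otimes\xi_l+3\sum_{i\ne j}(\xi_i^{\otimes2}-\Sigma)\otimes\xi_j+\sum_i(\xi_i^{\otimes3}-3\Sigma\otimes\xi_i)\Big\}.$$

Its mean is now $\|\Gamma\|^2$. The three parts are uncorrelated, and their variances are at most $6\|\Gamma\|^2$, $O(N^3/n^2)$ and $O(N^4/n^3)$. The last two tend to zero. Chebyshev's inequality, applied to the event $\{\Theta>\|\Gamma\|^2/2\}$ under both laws, gives $\liminf\Delta\ge1-48/v_\varepsilon$.

As $\varepsilon\downarrow0$, monotone convergence gives $v_\varepsilon\to\infty$. Thus $\Delta_{n,\lceil s\sqrt n\rceil}\to1$ for every $s>0$. A diagonal argument finishes the proof. □

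## 4. Classes of functions

Total variation compares the probabilities of all events, and one might expect suprema to tolerate a larger cut-off. Uniformly over the indexing class, they do not. Let

$$\Delta^*=\sup_{\mathcal F}\sup_{x\in\mathbb R}\Big|\mathbb P\Big\{\sup_{f\in\mathcal F}\widehat{\mathbb G}_n^0(f)\le x\Big\}-\mathbb P\Big\{\sup_{f\in\mathcal F}\mathbb G_P(S_mf)\le x\Big\}\Big|,$$

where $\mathcal F$ ranges over the countable subsets of $L^1$.

**Theorem 11.** *Let $p$ be fixed with $J<\infty$. Then $\Delta^*\to0$ if and only if $m=o(\sqrt n)$.*

For a fixed class, Theorem 1 reduces weak convergence under (1) to a question about Gaussian processes. As an illustration, we obtain the centered part of [16, Theorem 3] without any condition on the envelope or the Fourier coefficients of the class.

**Corollary 12.** *Assume the Muckenhoupt condition $\sup_I|I|^{-2}\int_Ip\int_I1/p<\infty$, where the supremum is over all arcs. If $m\to\infty$ and $m=o(\sqrt n)$, then $\widehat{\mathbb G}_n^0$ converges weakly to $\mathbb G_P$ in $\ell^\infty(\mathcal F)$ for every $P$-pregaussian class $\mathcal F$.*

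**Remark.** The classes used to prove necessity in Theorem 11 depend on $n$ and need not be symmetric. We do not claim that (1) is necessary for weak convergence over a fixed class, or for suprema of absolute values.

### Proofs

*Proof of Theorem 11.* Sufficiency follows from $\Delta^*\le\Delta$ and Theorem 1.

In the definition of $\Delta^*$ we may replace $\mathcal F$ by $S_m\mathcal F\subset V$, so $\Delta^*$ is nondecreasing in $m$. It is therefore enough to exclude $\Delta^*\to0$ along a sequence with $m\to\infty$ and $\sigma_n\to\sigma\in(0,\infty)$. Every closed convex subset of $\mathbb R^{2m}$ that contains the origin is a countable intersection of sets $\{w:u\cdot w\le1\}$. Its probabilities under the law of $W$ and under $\gamma$ thus differ by at most $\Delta^*$.

Let $E=\{K\le4LN\}$. By Lemma 2 and (15), we can fix $L$ such that $\|T-T_E\|\le\|T\|/2$ and $P(1_EK_0)\ge m$ for large $m$. Consider the convex functions

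$$F_\pm(w)=\sqrt N\,P\big[1_E(1\pm Y/\sqrt N)^4\big],\qquad \bar F_\pm=F_\pm-\int F_\pm\,d\gamma.$$

We have $\bar F_\pm(0)\le-6m/\sqrt N\to-\infty$. So for fixed $x$, the sets $\{\bar F_\pm\le x\}$ eventually contain the origin. Bessel's inequality gives $|\nabla F_\pm|^2\le16P[1_E(1\pm Y/\sqrt N)^6]$. By the Gaussian Poincaré inequality, $\bar F_\pm$ are bounded in $L^2(\gamma)$.

The difference $\bar F_+-\bar F_-=8P(1_EY)+8N^{-1}P(1_EY^3)$ is the sum of a linear form and an element of the third chaos with kernel $8T_E/N$. Its covariance with $H$ is

$$\frac{8\,T_E\cdot T}{N\sqrt n}\ge\frac{4\|T\|^2}{N\sqrt n},$$

which is bounded away from zero. Along a subsequence, $(\bar F_+,\bar F_-,H)$ converges in law under $\gamma$ to a centered square integrable vector $(Z_+,Z_-,H_\infty)$. By (16), the pair $(Z_+-Z_-,H_\infty)$ is Gaussian with positive covariance. Hence

$$\mathbb E\big[(Z_+-Z_-)e^{H_\infty-\sigma^2/2}\big]>0.$$

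So the weight $e^{H_\infty-\sigma^2/2}$ changes the law of at least one of $Z_+$ and $Z_-$. By (17) and the uniform integrability of $\ell$, the weighted laws are the limits of the laws of $\bar F_\pm(W)$. For one choice of sign and some $x$, the two probabilities of $\{\bar F_\pm\le x\}$ therefore have different limits. □

*Proof of Corollary 12.* The assumption implies $J<\infty$. By Theorem 1, it suffices to show that $\mathbb E\sup_{\mathcal F}|\mathbb G_P(f-S_mf)|\to0$, for separable versions.

Under the Muckenhoupt condition, the operators $S_m$ are uniformly bounded on $L^2(P)$ [7]. They preserve constants, and trigonometric polynomials are dense. Hence, for a constant $C_p$,

$$\operatorname{Var}_P(f-S_mf)\le C_p^2\operatorname{Var}_P(f)\qquad\text{and}\qquad\operatorname{Var}_P(f-S_mf)\to0$$

for all $f\in L^2(P)$. By the Sudakov–Fernique inequality, the expected modulus of continuity of $f\mapsto\mathbb G_P(f-S_mf)$ on $\mathcal F$, in the standard deviation semimetric, is at most $C_p$ times that of $\mathbb G_P$. Since $\mathcal F$ is pregaussian, it is totally bounded and the latter modulus tends to zero at the origin. Convergence on finite nets completes the proof. □
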